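\documentclass{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\solvelp}{\mathtt{Solve}_{\mathrm{LP}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\\}

\begin{document}

\title{Termination and Round Complexity of Randomized Constraints Consensus for Distributed Robust Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the Randomized Constraints Consensus algorithm of Chamanbaz, Notarstefano and Bouffanais, in which the nodes of a directed, time-varying network solve an uncertain linear program by sampling their own constraints and exchanging bases. The existing analysis describes the output if the stopping condition is met, and leaves open whether it is ever met. As main result, we prove that the unmodified algorithm stops almost surely for every distribution of the uncertainty, and we determine the order of its worst-case running time. With $d$ variables and local accuracy level $\varepsilon_0\to0$, the number of communication rounds is $(1/\varepsilon_0)^{2^{\Theta(d)}}$. Up to logarithmic factors, the exponent is at most $2^d-1$ on every instance and at least $2^{\lfloor(d+6)/14\rfloor}-1$ on a suitable family. We also show that the violation probability of the output is controlled by the largest local accuracy level rather than by the sum of the levels. On $n$ nodes with equal levels, this improves the known guarantee by a factor of about $n/2$.
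\end{abstract}

\section{Introduction}

Sampling is a standard way of handling optimization problems with uncertain constraints \cite{CC05}. When the constraints are spread over a network of processors with little memory, it combines naturally with the exchange of small sets of active constraints. In \cite{NB11}, this exchange is introduced for deterministic problems under the name of constraints consensus. It converges in finite time because only finitely many bases exist. In \cite{CSBC14}, it is applied to a set of samples drawn in advance. In \cite{CNB17}, it is combined with sequential Monte Carlo verification, see \cite{CDTVW16}, so that nodes keep drawing new samples and retain only a basis. The main theorem of \cite{CNB17} states that the local costs converge to a common limit. It also states that, if the stopping condition is met, the nodes share a point whose violation probability is, with high confidence, at most the sum of the local accuracy levels. Termination is not proved, and counting bases cannot prove it, since there may be infinitely many. The journal version \cite[Section 3]{CNSB21} points out this gap. It obtains finite termination for a modified algorithm, in which every node eventually freezes and keeps a whole multisample.

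Feasibility bounds for scenario programs built from private samples are given in \cite{MFGP18,FMPG20}, where the loss caused by a union bound over the agents is also addressed. Those bounds concern the optimum of a fixed sampled program. In \cite{HSS19,AKZ19}, the reweighting method of \cite{Cl95} gives fast algorithms for a stored, finite set of constraints in the gossip and coordinator models. The closest results on running time concern a single processor that pivots on a random violated constraint out of $N$. Its worst-case expected number of pivots is $\Theta(\log^2N)$ for two variables \cite{GSTVW01}, and $\Omega(\log^dN)$ for $d$ variables \cite{Mi18}.

The main contribution of this paper is a strengthening of the theorem of \cite{CNB17}, for the same algorithm, in three respects. First, the algorithm always stops, and for fixed $d$ the number of rounds is polynomial in the size of the network and in the inverse accuracy, whatever the distribution. Second, its output is more robust than was known, by a factor of order $n$. Third, the degree of the polynomial must be exponential in $d$, as it is in our upper bound. Two nodes already suffice to force a nearly linear dependence on the inverse accuracy.

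Section~\ref{sec:problem} states the problem and Section~\ref{sec:alg} recalls the algorithm. Termination and robustness are proved in Section~\ref{sec:analysis}. Section~\ref{sec:lower} constructs the slow instances.

\section{Problem Formulation}\label{sec:problem}

A network of $n$ nodes has to solve
\begin{equation}\label{eq:lp}
\min_{\theta\in\RR^d}\ c^T\theta\quad\text{subject to}\quad A_i(q)\theta\le b_i(q),\quad\forall q\in\mathbb{Q},\ i\in\{1,\dots,n\}.
\end{equation}
Node $i$ knows $c$ and its own measurable maps $A_i,b_i$, which have at most $m$ rows. It can draw independent samples from a probability measure $\PP$ on $\mathbb{Q}$, independently of the other nodes. Nothing is assumed about $\PP$. The point $\mathbf 0\in\mathbb{Q}$ is a nominal value used for initialization.

\begin{assumption}[Unique minimizers]\label{as:unique}
Every subproblem of \eqref{eq:lp} with finitely many constraints is feasible, and has a unique minimizer if it is bounded below. The nominal problem of each node is bounded below.
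\end{assumption}

Unlike \cite{CNB17}, we do not limit the number of constraints active at a minimizer. Communication follows a sequence of directed graphs, fixed independently of the samples. An edge $(i,j)\in\mathcal E(t)$ means that $j$ hears from $i$ in round $t$.

\begin{assumption}[Uniform joint strong connectivity]\label{as:graph}
For some $L\ge1$, the union of the graphs of any $L$ consecutive rounds is strongly connected.
\end{assumption}

\step{Notation}
A constraint is a single half space, and $H^i(q)$ is the set of constraints of node $i$ at $q$. For a finite set $H$ of constraints, $J(H)$ is the optimal cost and $\theta(H)$ is the minimizer. If $B\subseteq H$ and $J(B)>-\infty$, then $J(H)\ge J(B)$, and Assumption~\ref{as:unique} gives
\begin{equation}\label{eq:local}
J(H)=J(B)\iff\theta(B)\text{ satisfies }H\iff\theta(H)=\theta(B).
\end{equation}
A \emph{basis} of $H$ is a minimal subset with the same cost. By linear programming duality it has at most $d$ elements. The local and global violation probabilities are
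\[
V_i(\theta)\doteq\PP\{q:\theta\text{ violates }H^i(q)\},\qquad V(\theta)\doteq\PP\{q:\theta\text{ violates }H(q)\},
\]
where $H(q)\doteq\bigcup_iH^i(q)$. Thus $V\le\sum_iV_i$. We write $\Pr$ and $\EE$ for probability and expectation over the samples drawn during a run.

\section{Randomized Constraints Consensus}\label{sec:alg}

In this section, we recall the algorithm of \cite{CNB17}. The primitive $\solvelp(H,c)$ returns $\theta(H)$ and a basis of $H$, chosen by any fixed measurable rule. Given levels $\varepsilon_i,\delta_i\in(0,1)$, the $k$-th verification of node $i$ uses
\begin{equation}\label{eq:M}
M^i_k\doteq\left\lceil\frac{2.3+1.1\ln k+\ln(1/\delta_i)}{\ln\frac1{1-\varepsilon_i}}\right\rceil
\end{equation}
samples. This is the smallest size allowed in \cite{CNB17}, and the one used in \cite{CNSB21}.

\step{Algorithm 1 (node $i$)}
\textbf{Initialization:} $k_i=1$ and $[\theta^i(1),B^i(1)]=\solvelp(H^i(\mathbf 0),c)$.\\
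\textbf{Evolution,} in round $t=1,2,\dots$:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Verification.} If $t=1$ or $\theta^i(t)\ne\theta^i(t-1)$, draw $M^i_{k_i}$ samples and increase $k_i$ by one. Let $X=H^i(q)$ for the first sample $q$ at which $\theta^i(t)$ violates $H^i(q)$. If there is no such sample, or nothing was drawn, let $X=\emptyset$.
\item \textbf{Optimization.} Send $B^i(t)$ to the out-neighbors, let $Y$ be the union of the bases received, and compute
\[
[\theta^i(t+1),B^i(t+1)]=\solvelp(X\cup B^i(t)\cup Y,c).
\]
If $\theta^i(t-2nL)=\dots=\theta^i(t+1)$, stop and return this point.
\end{enumerate}

We denote by $\tau\le\infty$ the round in which the last node stops.

\section{Analysis of Randomized Constraints Consensus Algorithm}\label{sec:analysis}

In this section, we bound the stopping time and the violation probability of the output. Define
\[
\bar\varepsilon\doteq\max_i\ln\frac1{1-\varepsilon_i},\qquad\bar\delta\doteq\max_i\delta_i,\qquad\bar M_t\doteq\max_iM^i_t,
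\]
\[
\kappa\doteq(d+1)^2\big((d+1)^2n(3dnm)^d\big)^{d+1},\qquad R_t\doteq\big(2(nL+1)\kappa\big)^{2^d}\,\bar M_t^{\,2^d-1}.
\]
Note that $\bar\varepsilon\approx\max_i\varepsilon_i$ for small levels, and that $R_t$ grows only as a power of $\ln t$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:unique} and~\ref{as:graph}, Algorithm 1 has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If one node stops, then all nodes stop and return the same point $\theta_\sol$. This point has passed a verification at every node.
\item For every integer $t\ge1$,
\[
\Pr\{\tau>t+2nL\}\le2^{-\lfloor t/R_t\rfloor}.
\]
In particular, $\tau$ is almost surely finite and has finite moments of all orders. If $\varepsilon_i=\varepsilon_0\le1/2$ and $\delta_i=\delta_0$ for all $i$, then
\[
\EE\,\tau\le C\left(\frac1{\varepsilon_0}\ln\frac1{\varepsilon_0}\right)^{2^d-1},
\]
where $C$ depends only on $d,n,m,L$ and $\delta_0$.
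\item For every $\lambda\ge1$,
\[
\Pr\{V(\theta_\sol)>\lambda\bar\varepsilon\}\le33\,n^2L\,(\bar\delta/9)^\lambda.
\]
\item Let $B_\sol$ be the final basis of any node. The bound in (iii) also holds with $V(\theta_\sol)$ replaced by $\PP\{q:J(B_\sol\cup H(q))>J(B_\sol)\}$.
\end{enumerate}
\end{theorem}

The first statement is essentially in \cite{CNB17}. We prove it again because the later statements use the intermediate steps.

\step{Proof of first statement:}
We consider the run in which the stopping rule is ignored, and check at the end that stopping changes nothing. Put $\Delta\doteq nL$ and $v(t)\doteq\max_iJ(B^i(t))$. By \eqref{eq:local}, the cost of a node never decreases, and it increases strictly whenever its point changes.

Call the run \emph{settled at time $t$} if all nodes hold one and the same point at both times $t$ and $t+1$. No verification takes place after round $t$ in that case, so by \eqref{eq:local} the point is held forever. Each node verified this point when it first held it. That verification found no violation, since otherwise the node would have moved to a higher cost.

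By Assumption~\ref{as:graph}, in any $L$ consecutive rounds some edge leaves any given nonempty proper subset of the nodes. The set of nodes with cost at least $v(t)$ therefore gains a member every $L$ rounds until it is complete. Hence
\begin{equation}\label{eq:flood}
J(B^j(t+\Delta))\ge v(t)\quad\text{for all }j.
\end{equation}
Moreover,
\begin{equation}\label{eq:settle}
v(t+\Delta+1)=v(t)\ \Longrightarrow\ \text{the run is settled at time }t+\Delta.
\end{equation}
To see this, let $\theta$ be a point of cost $v(t)$ held at time $t$. A node that holds or receives a basis with minimizer $\theta$ in one of the rounds $t,\dots,t+\Delta$ computes the cost $v(t)$, and so by \eqref{eq:local} it computes the point $\theta$. The same spreading argument shows that all nodes hold $\theta$ at times $t+\Delta$ and $t+\Delta+1$.

Suppose that node $i$ holds the same point at times $t,\dots,t+2\Delta+1$. By \eqref{eq:flood},
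\[
v(t+\Delta+1)\le J(B^i(t+2\Delta+1))=J(B^i(t))\le v(t),
\]
so the run is settled at that point at time $t+\Delta$. A node thus stops only after the run has settled, when its messages no longer affect any point. Conversely, if $\tau_0$ is the first time at which the run is settled, all nodes stop by round $\tau_0+2\Delta$.

\step{Proof of second statement:}
By \eqref{eq:settle}, the largest cost keeps increasing until the run settles. We show that a process which remembers boundedly many samples cannot sustain this. The case $d=1$ of the next lemma is close to the classical $O(\sqrt T)$ bound for selecting an increasing subsequence online \cite{SS81}. For a set $S$ of indices, $x_S$ denotes the sequence $(x_s)_{s\in S}$ in increasing order of $s$.

\begin{lemma}\label{lem:memory}
Let $x_1,\dots,x_T$ be i.i.d. For every sequence $A$ of at most $d$ points of their range, including the empty one, let $W(A)$ be a set of at most $w$ real numbers. Let the numbers $v_0\le\dots\le v_T$ and the index sets $I_0=\emptyset,I_1,\dots,I_T$ be such that $v_s$ and $I_s$ are measurable functions of $x_1,\dots,x_s$. Suppose that $w,K\ge1$ and that, for every input and every $s\ge1$,
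\[
I_s\subseteq I_{s-1}\cup\{s\},\qquad|I_s|\le K,\qquad v_s\in W(x_S)\text{ for some }S\subseteq I_s\text{ with }|S|\le d.
\]
Then
\[
\EE\,\#\{s:v_s>v_{s-1}\}\le(d+1)^2\big((d+1)wK\big)^{d+1}\,T^{1-2^{-d}}.
\]
\end{lemma}

\noindent\emph{Proof.}
We may assume that the common law $\mu$ has finite support. Indeed, draw $N$ independent points from $\mu$ and resample $x_1,\dots,x_T$ from them with replacement. The finite case applies conditionally on the $N$ points. The unconditional law of the resample is within $T^2/N$ of $\mu^T$ in total variation, and we let $N\to\infty$.

Put $G_j\doteq T^{2^{-j-1}}$ for $0\le j<d$, $G_d\doteq1$, and $\eta_j\doteq G_{j+1}/G_j$. We attach to each sequence $A$ of length $j\le d$ a finite set of thresholds $\Gamma(A)\supseteq W(A)$, by downward induction on $j$. For $j=d$, let $\Gamma(A)=W(A)$. For $j<d$, consider the finitely supported measure
\[
\nu_A(E)\doteq\EE_{x\sim\mu}|\Gamma(A,x)\cap E|,\qquad E\subseteq\RR.
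\]
Let $\Gamma(A)$ consist of $W(A)$ and the points at which the distribution function of $\nu_A$ first reaches $\eta_j,2\eta_j,\dots$. Then
\begin{equation}\label{eq:gap}
\nu_A(E)\le\eta_j\quad\text{for every interval $E$ disjoint from }\Gamma(A).
\end{equation}
Since $|\Gamma(A)|\le w+\nu_A(\RR)/\eta_j$, induction gives
\begin{equation}\label{eq:size}
|\Gamma(A)|\le(d-j+1)wG_j.
\end{equation}

We count the thresholds that are crossed while their sequence is in memory:
\[
F_j\doteq\sum_{u=1}^T\ \sum_{S\subseteq I_u,\ |S|=j}\big|\Gamma(x_S)\cap(v_{u-1},v_u]\big|.
\]
The number of strict increases is at most $F_0+\dots+F_d$. With $D\doteq(d+1)wK$, \eqref{eq:size} gives $F_0\le DG_0$.

Let $j<d$, and consider a set $S\cup\{s\}$ that occurs in $F_{j+1}$, where $s$ is its largest element. A discarded index never returns. Hence $S\subseteq I_{s-1}$, and $S\cup\{s\}\subseteq I_u$ exactly for $u$ in some range $s,\dots,e$. The total contribution of this set to $F_{j+1}$ is $|\Gamma(x_S,x_s)\cap(v_{s-1},v_e]|$. Let $\gamma$ be the least element of $\Gamma(x_S)$ that exceeds $v_{s-1}$, or $\infty$ if there is none. There are two cases.

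If $v_e<\gamma$, the contribution is at most $|\Gamma(x_S,x_s)\cap(v_{s-1},\gamma)|$. We sum this upper bound over all $s\le T$ and all $j$-element sets $S\subseteq I_{s-1}$. The set $I_{s-1}$, the sequence $x_S$ and the interval are determined before $x_s$ is drawn. By \eqref{eq:gap}, the sum has expectation at most $TK^j\eta_j$.

If $v_e\ge\gamma$, then $\gamma\in(v_{u-1},v_u]$ for some $u\in\{s,\dots,e\}$. The pair $(u,S)$ contributes at least one to $F_j$, and $s\in I_u$. So at most $KF_j$ sets fall under this case. By \eqref{eq:size}, each contributes at most $(d+1)wG_{j+1}$.

Since $T\eta_j=G_0\cdots G_{j+1}$, we obtain
\[
\EE F_{j+1}\le K^jG_0\cdots G_{j+1}+DG_{j+1}\,\EE F_j .
\]
By induction, $\EE F_j\le(j+1)D^{j+1}G_0\cdots G_j$. The lemma follows because $G_0\cdots G_j\le T^{1-2^{-d}}$ for all $j\le d$.\hfill$\square$

\medskip
Fix $t$ and write $M=\bar M_t$ and $R=R_t$. Consider $R$ consecutive rounds $t_0,\dots,t_0+R-1\le t$, and condition on everything that happened before round $t_0$. Each verification in these rounds uses at most $M$ samples. We may therefore generate the samples from $T=RM$ independent points $x_s\sim\PP^n$. Each round receives $M$ consecutive points, and node $i$ reads as many of their $i$-th components as it needs.

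Call \emph{old} the at most $nd$ constraints in the bases at time $t_0$. Every other constraint in a basis carries the index $s$ of a point from which it came. Let $I_s$ consist of the indices carried by the current bases, together with the indices of the first violating samples found so far in the current round. The bases are updated at the last index of each round. Then $I_s\subseteq I_{s-1}\cup\{s\}$ and $|I_s|\le K\doteq n(d+1)$.

Let $v_s$ be the largest cost of a current basis. Let $W(A)$ be the set of finite values $J(B)$, where $B$ consists of at most $d$ constraints that are old or are generated by the points of $A$. There are at most $2dnm$ such constraints, so $|W(A)|\le w\doteq(3dnm)^d$. By Lemma~\ref{lem:memory}, the largest cost increases at most $\kappa(RM)^{1-2^{-d}}$ times in expectation.

The integer $R$ is a multiple of $\Delta+1$. If $\tau_0\ge t_0+R$, then by \eqref{eq:settle} there are at least $R/(\Delta+1)$ increases. By Markov's inequality, this event has conditional probability at most
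\[
(\Delta+1)\,\kappa\,M^{1-2^{-d}}R^{-2^{-d}}=\tfrac12 .
\]
The event $\{\tau_0\ge t_0\}$ is determined before round $t_0$. Applying the estimate to $\lfloor t/R\rfloor$ successive blocks of rounds gives $\Pr\{\tau_0>t\}\le2^{-\lfloor t/R\rfloor}$. Since $\tau\le\tau_0+2\Delta$, the tail bound follows. It decays faster than any power of $t$, so all moments are finite.

For equal levels, put $\alpha=2^d-1$ and write $t=y\,(\varepsilon_0^{-1}\ln\varepsilon_0^{-1})^\alpha$ with $y\ge1$. By \eqref{eq:M}, $\bar M_t=O\big((1+\ln y)\,\varepsilon_0^{-1}\ln\varepsilon_0^{-1}\big)$. Hence $t/R_t=\Omega\big(y/(1+\ln y)^\alpha\big)$, with constants depending only on $d,n,m,L,\delta_0$. Summing the tail over $t$ bounds $\EE\,\tau$ as claimed.

\step{Proof of third statement:}
The nodes test the output independently, so their probabilities of missing a violation multiply. What needs care is the number of candidates that could become the output.

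Let $t$ be the first time at which some node $i$ holds $\theta_\sol$. Suppose that node $j$ first holds it at time $t_j\ge t$, and tests it in its $k$-th verification. By the proof of the first statement, node $j$ held each of its $k-1$ earlier points at no more than $2\Delta+1$ times. Thus $t_j\le k(2\Delta+1)$, and
\[
k\ge k(t)\doteq\lceil t/(2\Delta+1)\rceil .
\]

For fixed $i$ and $t$, let $E_{i,t}$ be the following event: $\theta=\theta^i(t)$ has $V(\theta)>\lambda\bar\varepsilon$, and every node verifies $\theta$ successfully in round $t$ or later, with counter at least $k(t)$. We have shown that $\{V(\theta_\sol)>\lambda\bar\varepsilon\}\subseteq\bigcup_{i,t}E_{i,t}$.

Condition on everything before round $t$, which fixes $\theta$. A node verifies a given point at most once. Without changing the law of the run, we can therefore reserve for each node an independent sequence of samples, to be used only if and when it verifies $\theta$. On $E_{i,t}$, the first $M^j_{k(t)}$ reserved samples of each node $j$ show no violation. If $V(\theta)>\lambda\bar\varepsilon$, this has probability
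\[
\prod_{j=1}^n\big(1-V_j(\theta)\big)^{M^j_{k(t)}}\le\exp\Big(-V(\theta)\min_jM^j_{k(t)}\Big)\le\big(e^{-2.3}\,\bar\delta\,k(t)^{-1.1}\big)^\lambda .
\]
Each value of $k(t)$ arises from $n(2\Delta+1)\le3n^2L$ pairs $(i,t)$. The statement follows from $e^{2.3}>9$ and $\sum_kk^{-1.1}\le11$.

\step{Proof of fourth statement:}
By \eqref{eq:local}, $J(B_\sol\cup H(q))>J(B_\sol)$ holds exactly when $\theta_\sol$ violates $H(q)$.\hfill$\blacksquare$

\begin{remark}[Gain in robustness]
With $\varepsilon_i=\varepsilon/n$ and $\delta_i=\delta/n$, the guarantee of \cite{CNB17,CNSB21} is $V(\theta_\sol)\le\varepsilon$ with confidence $1-\delta$. Taking $\lambda=2$ in the third statement gives $V(\theta_\sol)\le2\bar\varepsilon\approx2\varepsilon/n$ with confidence $1-L\delta^2/2$, which is at least $1-\delta$ if $L\le2/\delta$. For larger $L$, one can take $\lambda=2+\ln L/\ln(9n/\delta)$. In the largest experiment of \cite{CNB17}, where $n=100$, $\varepsilon=0.1$ and $\delta=10^{-8}$, the certified level falls from $0.1$ to below $0.0021$. Alternatively, a prescribed level can be certified with about $n/2$ times fewer samples per verification.
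\end{remark}

\begin{remark}[Mixed-integer problems]
The proof uses linearity only through \eqref{eq:local} and the size of a basis. Under Assumption~\ref{as:unique}, Theorem~\ref{thm:main} therefore also holds for the unmodified mixed-integer convex algorithm of \cite{CNSB21}, with $m=1$ and with $d$ replaced by the largest size of a basis.
\end{remark}

\section{Worst-Case Example}\label{sec:lower}

In this section, we show that the exponent in Theorem~\ref{thm:main} has to grow exponentially with $d$.

\begin{theorem}\label{thm:lower}
Fix $d\ge8$ and $\delta_0\in(0,1)$, and let $r=\lfloor(d-8)/14\rfloor$. For every sufficiently small $\varepsilon_0$ there is an instance satisfying Assumptions~\ref{as:unique} and~\ref{as:graph}, with $n=2r+2$, $L=3$ and $m\le3d$, on which Algorithm 1 with $\varepsilon_i=\varepsilon_0$ and $\delta_i=\delta_0$ satisfies
\[
\Pr\left\{\tau>\left(\frac1{\varepsilon_0\ln^6(1/\varepsilon_0)}\right)^{2^{r+1}-1}\right\}\ge\frac9{10}.
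\]
\end{theorem}

The idea is the following. Two nodes run a clock, which changes the candidate point for about $1/\varepsilon_0$ rounds. Meanwhile the other nodes keep verifying, and draw about $1/\varepsilon_0^2$ samples. This is enough to advance a counter whose next constraint has probability about $\varepsilon_0^2$, and each advance restarts the clock. Such a counter can have about $1/\varepsilon_0^2$ states. While it runs, there is time to advance a counter with about $1/\varepsilon_0^4$ states, and so on. A node never sees the distant future of its own counter, because a sign variable $\sigma$ makes the corresponding constraints slack at its points.

Nested counters are a classical source of slow linear programs, see \cite{KM72,AZ99} and, for randomized pivoting, \cite{FHZ11}. The use of the network to hide constraints is particular to the present setting.

We write constraints as $f\ge0$ and identify them with the affine functions $f$. We may take $d=14r+8$, since further variables can be fixed at zero by a positive cost and a nonnegativity constraint included in every sample and basis. Put
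\[
\Lambda\doteq\ln^2(1/\varepsilon_0),\qquad N_0\doteq\lfloor1/(4\varepsilon_0)\rfloor,\qquad N_{j+1}\doteq2\lfloor N_j^2/\Lambda^3\rfloor\quad(0\le j\le r).
\]

\step{Completing a basis:}
Let $\mathcal F$ be a linear space of affine functions, and let $g,\ell^-,\ell\in\mathcal F$ be linearly independent. We allow $\ell^-$ or $\ell$ to be \emph{absent}. An absent function is read as zero in formulas and is omitted from sets. Extend the given functions by $f_1,\dots,f_p$ to a linear basis of $\mathcal F$. For $\eta>0$, put $\psi=g-\ell^--\eta\ell$ and
\begin{equation}\label{eq:complete}
C=\Big\{\ell,\ \psi+\eta f_1,\dots,\psi+\eta f_p,\ \psi-\eta\sum_if_i\Big\},\qquad B=C\cup\{\ell^-\}.
\end{equation}
Then $B$ is a linear basis of $\mathcal F$, and $g$ is a combination of its elements with strictly positive coefficients. As $\eta\to0$, the elements of $C\setminus\{\ell\}$ tend to $g-\ell^-$. We test them at finitely many points only, and choose $\eta$ so small that they have the sign of $g-\ell^-$ wherever that sign is nonzero.

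Each state defined below has its own set $B$, whose elements vanish at that state. We say that a state \emph{accepts} a set of constraints if each of them either is strictly positive at the state or belongs to the set $B$ of the state.

\step{Counters:}
A counter of size $N$ has variables $(\sigma,y)\in\RR\times\RR^7$. Its state $a\in\{0,\dots,N\}$ is the line
\[
y=(a,\ a^2,\ \sigma a,\ \sigma a^2,\ \sigma a^3,\ \sigma a^4,\ a\bmod2),\qquad\sigma\in\RR .
\]
For $a\ge1$, let $\ell_a$ be an affine function whose value on the state $a+u$ is
\[
u(u-1)\Big(\tfrac14+(-1)^a\sigma(u-2)^2\Big).
\]
It is obtained by expanding this expression in powers of $a+u$. For $a\le0$, $\ell_a$ is absent. Let $C_a,B_a$ be given by \eqref{eq:complete} with $g=y_1-a$, $\ell^-=\ell_{a-1}$, $\ell=\ell_a$, and $\mathcal F$ the $7$-dimensional space of affine functions vanishing on the state $a$. Independence holds because the coefficients of $(y_2,y_6)$ in $g,\ell^-,\ell$ are $(0,0)$, $(\frac14,\mp1)$ and $(\frac14,\pm1)$. We claim:
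\begin{itemize}
\item[(C1)] For $a\ge1$ and $\sigma=(-1)^a$, the state $a-1$ violates $C_a$, and every other state accepts it.
\item[(C2)] For $\sigma=\pm1$, the state $a+1$ accepts $B_a$, and every state accepts $B_0$.
\end{itemize}
For (C1), $\ell_a$ is positive except at $u\in\{0,1\}$, where it belongs to $B_{a+u}$. The function $g-\ell^-$ equals $u$ if $a=1$, and $u+u(u+1)\big((u-1)^2-\frac14\big)$ if $a\ge2$. It is negative at $u=-1$ and positive at every other state with $u\ne0$. For (C2), at $u=1$ we have $g=1$ and $\ell^-=\frac12$ (if present) for both signs, while $\ell_a\in B_{a+1}$. For $B_0$ we have $g-\ell^-=y_1$.

\step{Clocks:}
A clock has variables $(\sigma,z)\in\RR\times\RR^3$. Its running states $(a,s)$, with $1\le a\le N_0$ and $s=\pm1$, are the points
\[
\sigma=s,\qquad z=(a,\ sa,\ sa^2).
\]
Its state $0$ is the line $z=0$. Any two quadratics in $a$ with opposite leading coefficients are the values of one affine function on the states of the two signs. For $a\ge2$, let $\ell_{a,s}$ be the affine function with values
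\[
\frac{u^2}8\ \text{ at }(a+u,s),\qquad\frac{(u-1)(15-2u)}{16}\ \text{ at }(a+u,-s).
\]
For $a\le1$, $\ell_{a,s}$ is absent. Let $C_{a,s},B_{a,s}$ be given by \eqref{eq:complete} with $g=z_1-a$, $\ell^-=\ell_{a-1,-s}$, $\ell=\ell_{a,s}$, and $\mathcal F$ the $4$-dimensional space of affine functions vanishing at $(a,s)$. To check independence, note that in a linear relation the quadratic terms force $\ell$ and $\ell^-$ to have equal coefficients. Their values $-\frac{15}{16}$ and $\frac18$ at $(a,-s)$, where $g=0$, force these coefficients to vanish. Note also that $B_{a,s}=C_{a,s}$ for $a\le2$.

For the state $0$, we apply \eqref{eq:complete} to the functions vanishing on that line, with $g=z_1$ and $\ell^-,\ell$ absent. This gives a set $B_0$ of three constraints. We claim:
\begin{itemize}
\item[(K1)] Among the running states of sign $s$, the state $(a-1,s)$ violates $C_{a,s}$, and all others accept it.
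\item[(K2)] The states $(a+u,\pm1)$ with $u\in\{1,2,3\}$ accept $B_{a,s}$, and every state accepts $B_0$.
\end{itemize}
Indeed, $g-\ell^-$ equals $u$ if $a\le2$. If $a\ge3$, it equals
\[
\frac{u(2u+3)}{16}\ \text{ at }(a+u,s),\qquad u-\frac{(u+1)^2}8\ \text{ at }(a+u,-s).
\]
The first expression is negative at $u=-1$ and positive at all integers other than $0$ and $-1$. The second is positive for $u=1,2,3$. The function $\ell_{a,s}$ is positive at all other states of sign $s$. At the states in (K2), both $\ell$ and $\ell^-$ are positive, except that $\ell$ vanishes at $(a+1,-s)$, where it belongs to $B_{a+1,-s}$.

\step{The linear program:}
Level $0$ consists of two copies of the clock. Level $j\in\{1,\dots,r\}$ consists of two copies of the counter of size $N_j$. The copies in a level are labeled $\beta\in\{0,1\}$. All copies share the variable $\sigma$, and there is one more variable $\xi$. This makes $14r+8$ variables.

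A \emph{configuration} is $x=(a_0,\mathbf a;s)$, where $1\le a_0\le N_0$, $s=\pm1$, and $\mathbf a=(a_1,\dots,a_r)$ with $0\le a_j\le N_j$. Put $a_{r+1}=0$. Copy $\beta$ of level $j$ is \emph{active} if $\beta\equiv a_{j+1}\pmod2$. The point $\theta[x]$ has $\sigma=s$ and $\xi=0$. Its active copy of level $j$ is in the state $a_j$, or $(a_0,s)$ for the clock, and its inactive copies are in the state $0$.

Let $P_j$ be the sum of the coordinates $y_7$ of the two copies of level $j$, and let $P_{r+1}=0$. Put $\pi_{j,0}=P_{j+1}$ and $\pi_{j,1}=1-P_{j+1}$. At $\theta[x]$, the function $\pi_{j,\beta}$ is $0$ if copy $\beta$ of level $j$ is active, and $1$ otherwise. Each constraint $f$ of this copy is now replaced by
\[
f+\xi\quad\text{if }f\in B_0,\qquad\qquad f+\rho\,\pi_{j,\beta}+\xi\quad\text{otherwise},
\]
and keeps its name. We take $\rho$ so large that an inactive copy accepts all of its constraints. For active copies, (C1), (C2), (K1) and (K2) remain valid. Let $B[x]$ consist of $\xi\ge0$ and the sets $B$ of the states of all copies. It has $d$ elements, and they all vanish at $\theta[x]$.

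The cost is $\sum_{j=0}^r\omega_jh_j+\omega_{r+1}\xi$, where $h_j$ is the sum of the first coordinates ($z_1$ or $y_1$) of the two copies of level $j$. We choose the weights as follows. Before the replacement, the elements of $B[x]$ form a linear basis of the affine functions vanishing at $\theta[x]$, and $h_j-a_j$ is a strictly positive combination of those of level $j$. For $j<r$, the function $\pi_{j,\beta}$ of the active copy vanishes, for every $\sigma$, on the states of level $j+1$. It is therefore a combination of the elements of level $j+1$. For $j=r$ it is zero. The replacement is thus a triangular change of basis with unit diagonal, with $\xi$ counted as level $r+1$.

It follows that, when $c^T(\theta-\theta[x])$ is expanded in $B[x]$, each coefficient of level $j$ is a positive multiple of $\omega_j$ plus a linear function of $\omega_0,\dots,\omega_{j-1}$. There are finitely many configurations, so we can choose $0<\omega_0\ll\dots\ll\omega_{r+1}$ making all these coefficients positive. Consequently,
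\begin{equation}\label{eq:solve}
B[x]\subseteq H\ \text{ and }\ x\text{ accepts }H\quad\Longrightarrow\quad\solvelp(H,c)=[\theta[x],B[x]].
\end{equation}
The basis in \eqref{eq:solve} is unique, because only the elements of $B[x]$ are tight and all of them have positive multipliers.

All constraints hold simultaneously when $\xi$ is large. Finally, we perturb $c$ slightly, keeping the multipliers positive, so that it lies in the span of no $d-1$ constraint normals. By complementary slackness, every bounded subproblem then has a unique minimizer.

\step{Network and uncertainty:}
The nodes are the pairs $(j,s)$ with $0\le j\le r$ and $s=\pm1$. We call them clock nodes if $j=0$, and counter nodes otherwise. The vector $q$ has one independent component for each node. Let $Z$ consist of $\xi\ge0$ and the sets $B_0$ of all copies.
\begin{itemize}
\item The component of $(0,s)$ is a uniform pair $(\beta,a)\in\{0,1\}\times\{1,\dots,N_0\}$. Its constraints are $Z$, the set $C_{a,s}$ of clock $\beta$, and the sets $C_{2,s}$ of both clocks.
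\item For $j\ge1$, the component of $(j,s)$ is uniform over the $N_j$ pairs $(\beta,a)$ with $1\le a\le N_j$ and $(-1)^a=s$. Its constraints are $Z$, the set $C_a$ of copy $\beta$ of level $j$, and the sets $C_{1,s}$ of both clocks.
\end{itemize}
Each sample has at most $d+14\le3d$ constraints. The nominal value $\mathbf 0$ is an additional point of probability zero. At this value, a clock node of sign $s$ has the constraints $B[3,(0,\dots,0);s]$, and a counter node of sign $s$ has $B[2,(0,\dots,0);s]$. Hence Assumption~\ref{as:unique} holds.

Time is divided into periods of three rounds. The clock nodes send to each other in every round. In the second round of a period, all counter nodes send to both clock nodes. In the third, each clock node sends to the counter nodes of its own sign. Hence Assumption~\ref{as:graph} holds with $L=3$.

\step{Evolution over one period:}
Call a period \emph{regular} if the following holds at its start, for some $a_0$ and $\mathbf a$ with $3\le a_0\le N_0-3$ and $a_j<N_j$ for $1\le j\le r$. The clock node of sign $s$ holds $B[a_0,\mathbf a;s]$, the counter nodes of sign $s$ hold $B[a_0-1,\mathbf a;s]$, and every node is due to verify. The first period is regular.

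For $U\subseteq\{1,\dots,r\}$, define $\mathbf a^U$ from the top level down by $a^U_{r+1}=0$ and
\[
a^U_j=\begin{cases}0&\text{if }a^U_{j+1}\not\equiv a_{j+1}\pmod2,\\ a_j+1&\text{otherwise, if }j\in U,\\ a_j&\text{otherwise.}\end{cases}
\]
We say that $U$ \emph{resets the clock} if $a^U_1\not\equiv a_1\pmod2$.

By (K1), a clock node whose clock is in a state $a$ with $2\le a<N_0$ has exactly one violating pair, namely $(\beta,a+1)$ with $\beta$ active. Assume for now that its verification always finds this pair. A regular period then proceeds as follows, where each step is an application of \eqref{eq:solve}.

\emph{First round.} The clock node $(0,s)$ samples $C_{a_0+1,s}$ and receives $\ell_{a_0,-s}$. By (K2), it moves to $(a_0+1,\mathbf a;s)$. By (C1), exactly one node of level $j\ge1$ has a violating pair, namely the node of sign $s=(-1)^{a_j+1}$, and the pair is unique. We say that level $j$ \emph{succeeds} if this node finds it. The node then moves to $(1,\mathbf a^{\{j\}};s)$ if $\{j\}$ resets the clock, and to $(a_0-1,\mathbf a^{\{j\}};s)$ otherwise. Indeed, $B_{a_j+1}\subseteq C_{a_j+1}\cup B_{a_j}$, and the sample supplies $Z$ and $B_{1,s}$. Acceptance follows from (C2), (K1), (K2) and the choice of $\rho$. The other counter nodes do not move. Let $U$ be the set of levels that succeed.

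\emph{Second round.} A counter node that has just moved verifies again. It finds nothing, because the next set $C_{a_j+2}$ belongs to the other sign. So no counter node moves. The clock node $(0,s)$ receives all bases and moves to $(a_0',\mathbf a^U;s)$, where $a_0'=2$ if $U$ resets the clock and $a_0'=a_0+2$ otherwise. We check this copy by copy.
\begin{itemize}
\item A copy that is inactive in the new configuration accepts everything, and finds its set $B_0$ in $Z$.
\item A counter that becomes active has only its set $B_0$ in the local problem.
\item A counter that stays active has only $B_0$, $B_{a_j}$ and, exactly when $j\in U$, $B_{a_j+1}$. Here (C2) applies.
\item A clock that becomes active has only $B_0$, $B_{2,s}$ and possibly $B_{1,\pm1}$. Here (K2) applies.
\item A clock that stays active has $B_{a_0+1,\pm1}$ and $C_{a_0+2,s}$, which together contain $B_{a_0+2,s}$. Its other constraints lie in $B_0$, $C_{2,s}$ and $B_{a_0-1,\pm1}$. Here (K1) and (K2) apply.
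\end{itemize}

\emph{Third round.} The clock nodes move to $(a_0'+1,\mathbf a^U;s)$, as in the first round. A counter node of sign $s$ does not verify, and receives $B[a_0',\mathbf a^U;s]$. We have just checked that this configuration accepts the basis of the node, so the node moves to it. This is a new point for the node, because the clock coordinates differ.

The next period is therefore regular, provided that the new values stay within the prescribed ranges. Every node changes its point in every period, so no node stops.

\step{Duration of the run:}
Put $D_j\doteq\lceil4\varepsilon_0\Lambda N_j\rceil$ for $1\le j\le r+1$. The recursion for $N_j$ gives $N_j=\Theta\big(\varepsilon_0^{-2^j}\Lambda^{-3(2^j-1)}\big)$, and so
\[
D_{r+1}=\Theta\Big(\Lambda\,(\varepsilon_0\Lambda^3)^{-(2^{r+1}-1)}\Big).
\]
For small $\varepsilon_0$, this exceeds the bound in the theorem. It remains to show that the first $D_{r+1}$ periods are regular with probability at least $9/10$.

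During these periods, \eqref{eq:M} gives $1/\varepsilon_0\le M^i_k\le\Lambda/\varepsilon_0$. In a regular period, conditionally on the past, the levels succeed independently. Level $j\ge1$ succeeds with a probability $p_j$ of the form $1-(1-1/N_j)^{M^i_k}$, and so
\[
\frac1{2\varepsilon_0N_j}\le p_j\le\frac{\Lambda}{\varepsilon_0N_j},\qquad\sum_{j=1}^rp_j\le\frac12 .
\]
We follow the run for $D_{r+1}$ periods, or until the first irregular period or the first miss by a clock node, and bound three events.
\begin{enumerate}[label=(\alph*)]
\item \emph{A clock node misses its violating pair.} The pair has probability $1/(2N_0)\ge2\varepsilon_0$. By \eqref{eq:M}, the $k$-th verification misses it with probability at most $(e^{-2.3}k^{-1.1})^2$. The sum over $k$ and over both nodes is at most $4/81$.
\item \emph{For some $j\in\{1,\dots,r\}$, the parity of $a_j$ does not change during $D_j$ consecutive periods.} The parity changes whenever level $j$ succeeds and no higher level does. This has conditional probability at least $1/(4\varepsilon_0N_j)$ in each period. For a given level and starting period, the event therefore has probability at most $e^{-\Lambda}$.
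\item \emph{Some level $j\in\{1,\dots,r\}$ succeeds $N_j$ times within $D_{j+1}$ consecutive periods.} We have $D_{j+1}\le10\varepsilon_0N_j^2/\Lambda^2$. For a given level and starting period, the probability is therefore at most
\[
\binom{D_{j+1}}{N_j}\Big(\frac\Lambda{\varepsilon_0N_j}\Big)^{N_j}\le\Big(\frac{10e}{\Lambda}\Big)^{N_j}\le e^{-\Lambda}.
\]
\end{enumerate}
The total probability is at most $4/81+2rD_{r+1}e^{-\Lambda}$, which is below $1/10$ for small $\varepsilon_0$.

Suppose that none of these events occurs. For $1\le j<r$, the value $a_j$ returns to zero whenever $a_{j+1}$ changes parity. Since (b) does not occur, $a_j$ is at most the number of successes of level $j$ in the last $D_{j+1}$ periods. The same holds for $j=r$, because the horizon is $D_{r+1}$. Since (c) does not occur, $a_j<N_j$. Likewise, the clock is reset whenever $a_1$ changes parity, and the horizon is $D_1$ if $r=0$. Hence $a_0\le3+3D_1\le N_0-3$. By induction, all $D_{r+1}$ periods are regular. This proves Theorem~\ref{thm:lower}.\hfill$\blacksquare$

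\begin{remark}[Two nodes]
For $r=0$, the network is a fixed pair of nodes and $d=8$. This already forces $(1/\varepsilon_0)^{1-o(1)}$ rounds.
\end{remark}

\section{Conclusions}

In this paper, we proved that Randomized Constraints Consensus stops almost surely, with no change to the algorithm and no assumption on the distribution. We also showed that the violation probability of its output is governed by the largest local accuracy level. The worst-case number of rounds is $(1/\varepsilon_0)^{2^{\Theta(d)}}$. For large $d$, this exceeds the $O(\varepsilon_0^{-d})$ bases of a scenario program of the same accuracy, so discarding the samples can cost a great deal of time in the worst case. We have not determined the exact exponent, which lies between $2^{\lfloor(d+6)/14\rfloor}-1$ and $2^d-1$.

\end{document}
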